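\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{A Short Proof of the Generalization Gap between\\ Adam and Gradient Descent}
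\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam often generalizes worse than gradient descent (GD) on image data, and weight decay does not close the gap. Zou, Cao, Li and Gu proved such a separation for a two-layer convolutional network trained on data with one feature patch and one sparse noise patch. We give a short, self-contained proof of their theorem. Adam brings the training objective close to the scale of the weight decay parameter before any single weight has time to move far. From then on, weight decay outweighs the gradient that would teach the network the feature. For GD, one potential function controls the whole run. The proof also sharpens the conclusion: with $n$ training examples, the test error of GD is $O(n^{-3})$ and that of Adam is $1-O(n^{-3})$, where the original bounds were $o(1)$ and $1/2-o(1)$.
\end{abstract}

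\section{Introduction}

Adam \citep{kingma} rescales each coordinate of the gradient by its recent magnitude. This usually speeds up training, but in image classification it can lead to a larger test error than (stochastic) gradient descent \citep{wilson}. \citet{zou} explained the gap in a nonconvex model with weight decay. Their main result (Theorem~4.1 there) says that Adam and GD both reach a nearly stationary point with zero training error, and that only the point found by GD generalizes.\footnote{Numbered statements of \citet{zou} refer to the arXiv version of August 2021.}

Their proof follows both trajectories closely. For Adam, it shows that the feature weights first rise and are then reversed by the noise. It then maintains this pattern through a joint induction that involves the loss of every example and the sign of every noise weight. For GD, it treats three time intervals separately and imports a lemma on tensor power iterations. This leads to the question
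\begin{center}
\emph{How much of the two trajectories must be known in order to prove the gap?}
\end{center}
We show that little is needed. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item For Adam, we replace the reversal and the joint induction by a barrier. When the objective is at most $2n^6\lambda$, where $\lambda$ is the weight decay parameter, no feature weight can climb past $n^{-7}$. Adam reaches this level while all weights are still smaller than $n^{-7}$, and the descent inequality keeps it there. After a short initial period we track no noise weight and no individual loss.
\item For GD, we replace the three intervals and the tensor power lemma by one invariant region. Its invariance follows from a potential inequality that holds at every step.
\item For both algorithms, we read the test error off the stationarity equations. The conclusions therefore hold at \emph{every} iterate with a small gradient. They also show that the network found by Adam misclassifies almost every test example.
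\end{itemize}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$, and $\wb[k]$ for the $k$-th entry of $\wb$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise. Asymptotic notation refers to $n\to\infty$, and a tilde hides powers of $\log n$. Hidden factors never depend on the iteration, the neuron, the example, $\lambda$, $\eta$ or $T$. All inequalities are asserted for sufficiently large $n$.

\section{Related Work}

\noindent\textbf{Adam in feature learning models.} The model and the separation theorem are due to \citet{zou}. We also reuse several of their ideas, with proofs included: the disjointness of the noise supports, the comparison of Adam with sign descent, the linear growth of the noise correlations, the use of stationarity to find a negative feature weight, and the use of feature growth to bound the accumulated loss derivatives of GD (their Lemmas A.1--A.3, A.7 and A.12). Their Lemma A.5 contains a weight decay barrier at height about $\eta/\lambda$. That is below the initialization scale, so it applies only after the feature weights have been reversed. Our main observation is that a small objective raises the barrier above everything Adam has had time to reach. \citet{tang} extended the lower bound $1/2-o(1)$ to large-batch Adam and AdamW, and showed that small batches generalize well. \citet{li} gave a four-stage analysis of sign descent for transformers on similar data. We do not treat these extensions.

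\medskip\noindent\textbf{Adam and sign descent.} The similarity of the two methods was studied by \citet{balles} and \citet{bernstein}. \citet{zhang} proved that Adam decreases the loss of a separable linear model exponentially in the sum of the step sizes and maximizes the $\ell_\infty$ margin. \citet{gronich} studied the corresponding bias in smooth homogeneous networks. We obtain exponential decrease from an $\ell_1$ version of the inequality of \citet{polyak}, a standard tool for sign methods \citep{karimi}.

\medskip\noindent\textbf{Feature learning by gradient descent.} The competition between feature and noise is usually analyzed by comparing recursions of the form $x_{t+1}=x_t+\eta C_tx_t^{q-1}$ \citep{allenzhu,cao}. Our potential comes from separating variables in the corresponding differential equation.

\section{Problem Setup and Preliminaries}

The setting is that of \citet{zou}. The training set consists of $n$ independent examples $(\xb_i,y_i)$ from the following distribution $\cD$.

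\paragraph{Data model.} Let $\vb=(1,0,\dots,0)^\top\in\mathbb R^d$.
\begin{definition}\label{def:data}
Draw $y$ uniformly from $\{\pm1\}$. Independently, draw a uniformly random $s$-element set $\cB\subset\{2,\dots,d\}$ and a vector $\bz$ with independent $N(0,\sigma_p^2)$ entries on $\cB$ and zeros elsewhere. The input $\xb$ consists of the feature patch $y\vb$ and the noise patch $\bxi=\bz-\alpha y\vb$, in either order.
\end{definition}

\paragraph{Two-layer CNN model.} Let $\sigma(z)=[z]_+^q$ for a constant $q\ge3$. The output for class $j\in\{\pm1\}$ is
\[
F_j(\Wb,\xb)=\sum_{r=1}^m\big[\sigma(\la\wb_{j,r},y\vb\ra)+\sigma(\la\wb_{j,r},\bxi\ra)\big].
\]
An example counts as an error if $F_y(\Wb,\xb)\le F_{-y}(\Wb,\xb)$. The entries of $\Wb^{(0)}$ are independent $N(0,\sigma_0^2)$ variables.

\paragraph{Training objective.} In terms of the margins $f_i=F_{y_i}(\Wb,\xb_i)-F_{-y_i}(\Wb,\xb_i)$, the regularized cross-entropy loss is
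\[
L(\Wb)=\frac1n\sum_{i=1}^nL_i+\frac\lambda2\|\Wb\|_F^2,\qquad L_i=\log(1+e^{-f_i}).
\]

\paragraph{Training algorithms.} GD sets $\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla L(\Wb^{(t)})$. Adam starts from $\Mb^{(-1)}=\Vb^{(-1)}=\mathbf 0$ and sets, entrywise and with $0/0=0$,
\begin{gather*}
\Mb^{(t)}=\beta_1\Mb^{(t-1)}+(1-\beta_1)\nabla L(\Wb^{(t)}),\qquad
\Vb^{(t)}=\beta_2\Vb^{(t-1)}+(1-\beta_2)[\nabla L(\Wb^{(t)})]^2,\\
\Wb^{(t+1)}=\Wb^{(t)}-\eta\,\Mb^{(t)}/\sqrt{\Vb^{(t)}}.
\end{gather*}
This is the indexing used in the proofs of \citet{zou}.

\begin{condition}\label{cond}
The constants $\beta_1,\beta_2\in[0,1)$ satisfy $\beta_1^2<\beta_2$, and
\begin{gather*}
n^{60}\le d\le\poly(n),\qquad s=\Theta(d^{1/2}/n^2),\qquad \sigma_0=\Theta(d^{-1/4}),\qquad \log^2n\le m\le\polylog(n),\\
1/\polylog(n)\le s\sigma_p^2\le\log^{-3}n,\qquad \alpha=\tilde\Theta(\sigma_p),\qquad e^{-\sqrt n}\le\lambda\le\sigma_0^{q-1}/n.
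\end{gather*}
\end{condition}

This contains the regime fixed in Appendix A.1 of \citet{zou}, where polynomials and polylogarithms have sufficiently large degree. Two points need comment. First, their Lemma A.2 is stated for $\beta_1^2\le\beta_2$, but it sums a geometric series of ratio $\beta_1^2/\beta_2$ and so uses strict inequality. Second, their main text gives only an upper bound on $\lambda>0$, which implies ours. Their Appendix A.1 also requires $\eta=o(\lambda\sigma_0^q\sigma_p^q)$ with $\eta=1/\poly(n)$, so their theorem concerns $\lambda\ge1/\poly(n)$. We cover this entire range with polynomial $T$ and $1/\eta$. For smaller $\lambda$, down to $e^{-\sqrt n}$, our $T$ and $1/\eta$ are polynomial in $1/\lambda$.

We use the following consequences of Condition~\ref{cond} without further mention:
\[
\sigma_0=O(n^{-15}),\qquad s\sigma_0^2=\Theta(n^{-2}),\qquad \sigma_p,\alpha=\tilde\Theta(n\sigma_0),\qquad \lambda\le\sigma_0^2/n,\qquad 2md\le\lambda^{-2}.
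\]

\section{Main Results}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond}, and let $\eta\le\lambda^{2q+7}$ and $T\eta\ge\lambda^{-7}$. With probability at least $1-n^{-1}$ over the training set and the initialization, the following hold.
\begin{enumerate}[leftmargin=*]
\item Run \textbf{Adam} for $T$ steps, with $\eta\le\lambda^{2q+7}/(T\eta)$. Then some iterate $\Wb^*$ satisfies $\|\nabla L(\Wb^*)\|_1\le1/(T\eta)$. For every such iterate:
\begin{itemize}
\item the training error is zero;
\item $\mathbb P_{(\xb,y)\sim\cD}[F_y(\Wb^*,\xb)\le F_{-y}(\Wb^*,\xb)]=1-O(n^{-3})$.
\end{itemize}
\item Run \textbf{gradient descent} for $T$ steps. Then some iterate $\Wb^*$ satisfies $\|\nabla L(\Wb^*)\|_F^2\le1/(T\eta)$. For every such iterate:
\begin{itemize}
\item the training error is zero;
\item $\mathbb P_{(\xb,y)\sim\cD}[F_y(\Wb^*,\xb)\le F_{-y}(\Wb^*,\xb)]=O(n^{-3})$.
\end{itemize}
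\end{enumerate}
\end{theorem}

For $\lambda\ge1/\poly(n)$, the hypotheses hold whenever $T\eta$ is a large enough polynomial in $n$ and $\eta$ is then a small enough inverse polynomial. Hence Theorem~\ref{thm:main} implies Theorem~4.1 of \citet{zou}. In particular, it applies to their choice of $\Wb^*$, the iterate with the smallest gradient. The stronger conclusion for Adam is consistent with the test error of $0.884$ in their experiment. We have not optimized the exponents.

\section{Proof Outline of the Main Results}\label{sec:outline}

This section states the lemmas and deduces the theorem from them. All lemmas are proved in Appendix~\ref{app}, under the hypotheses of Theorem~\ref{thm:main}.

Define
\[
\ell_i=\frac1{1+e^{f_i}}=1-e^{-L_i},\qquad p_j=\frac1n\sum_{i:y_i=j}\ell_i,\qquad p=p_1+p_{-1}\le\min\{1,L\}.
\]
For a neuron $\wb=\wb_{j,r}$ of class $j$, we suppress the indices $j,r$ and write
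\[
a=j\,\wb[1],\qquad b_i=\la\wb,\bz_i\ra,\qquad z_i=\la\wb,\bxi_i\ra=b_i-\alpha jy_ia,\qquad c_i=\ell_i\sigma'(z_i)/n\ge0.
\]
We call $a$ the \emph{feature weight}. Let $A_j$ be the largest $a$ among the neurons of class $j$, and let $Z_i$ be the largest $z_i$ among those of class $y_i$. For any example,
\begin{equation}\label{eq:out}
F_y=\sum_{\text{class }y}\big[\sigma(a)+\sigma(\la\wb,\bz\ra-\alpha a)\big],\qquad
F_{-y}=\sum_{\text{class }-y}\big[\sigma(-a)+\sigma(\la\wb,\bz\ra+\alpha a)\big].
\end{equation}

\begin{lemma}[Data and initialization]\label{lem:init}
With probability at least $1-n^{-1}$, the following hold for all $i$ and $j$.
\begin{enumerate}[label=(\alph*),nosep]
\item The supports $\cB_1,\dots,\cB_n$ are disjoint, and each label occurs at least $n/3$ times.
\item $\|\bz_i\|_2\le1/\log n$ and $\|\bz_i\|_1\ge s\sigma_p/2$. In particular, $\|\bz_i\|_2\ge\sqrt s\sigma_p/2=\tilde\Omega(1)$.
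\item $\|\Wb^{(0)}\|_\infty\le\sigma_0\log n$, and every neuron has $|b_i^{(0)}|\le\sigma_0$.
\item $A_j^{(0)}\ge\sigma_0$ and $Z_i^{(0)}\ge\sigma_0\|\bxi_i\|_2$.
\end{enumerate}
\end{lemma}

From now on we work on this event. Call a coordinate \emph{idle} if it lies outside $\{1\}\cup\cB_1\cup\dots\cup\cB_n$. Direct differentiation gives, for a neuron of class $j$,
\begin{align}
\partial_aL&=\lambda a-p_j\sigma'(a)-p_{-j}\sigma'(-a)+\alpha\textstyle\sum_ic_i,\label{eq:ga}\\
\partial_{\wb[k]}L&=\begin{cases}\lambda\wb[k]-jy_ic_i\bz_i[k],&k\in\cB_i,\\ \lambda\wb[k],&k\text{ idle}.\end{cases}\label{eq:gw}
\end{align}
Call $\Wb$ \emph{nearly stationary} if $\|\nabla L(\Wb)\|_F<\lambda^3$. Both gradient bounds in Theorem~\ref{thm:main} imply this property.

\begin{lemma}[Test noise]\label{lem:test}
Let $\Wb$ be nearly stationary. With probability $1-O(n^{-3})$, a fresh example satisfies $|\la\wb,\bz\ra|\le\lambda^2$ for all neurons $\wb$.
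\end{lemma}

The next lemma contains everything we use about Adam.

\begin{lemma}[One step]\label{lem:step}
We have $L(\Wb^{(0)})\le3/4$. Under either algorithm, all iterates satisfy $L\le1$ and all steps have Frobenius norm at most $\lambda^2$. For GD,
\begin{equation}\label{eq:descGD}
L(\Wb^{(t+1)})\le L(\Wb^{(t)})-\tfrac34\eta\|\nabla L(\Wb^{(t)})\|_F^2.
\end{equation}
For Adam, there is a constant $K=K(\beta_1,\beta_2)$ such that each step moves each weight by at most $K\eta$. A weight whose partial derivative $g$ satisfies $|g|\ge\lambda^3$ moves by at least $\eta/K$ in the direction $-\sgn(g)$. Moreover,
\begin{equation}\label{eq:descAdam}
L(\Wb^{(t+1)})\le L(\Wb^{(t)})-\frac\eta K\|\nabla L(\Wb^{(t)})\|_1+\frac{\lambda^2}T.
\end{equation}
\end{lemma}

\subsection{Proof sketch for Adam}

\paragraph{Stage I: Fitting the data with small weights.} Let $t_0=\lceil n^3\sigma_0/\eta\rceil$, so that $2t_0\le T/2$. By Lemmas~\ref{lem:init} and \ref{lem:step},
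\begin{equation}\label{eq:speed}
\|\Wb^{(t)}\|_\infty\le\sigma_0\log n+Kt\eta=O(n^3\sigma_0)\le n^{-7}\qquad\text{for }t\le2t_0.
\end{equation}
Although each weight moves little, the $s$ weights under a noise patch move together. Every example therefore soon has an active neuron.

\begin{lemma}[Active neurons]\label{lem:active}
Let $t\le2t_0$, and suppose that $t\ge t_0$ or that $\Wb^{(t)}$ is nearly stationary. Then $Z_i^{(t)}\ge1/m$ for all $i$, and $\|\Wb^{(t)}\|_F^2=\tilde O(n^5)$.
\end{lemma}

One active neuron per example makes the gradient large compared with the objective.

\begin{lemma}[Gradient lower bound]\label{lem:PL}
At an iterate as in Lemma~\ref{lem:active}, if $L>n^6\lambda$, then $\|\nabla L\|_1\ge\tilde\Omega\big(L/(n^2\sigma_0)\big)$.
\end{lemma}

\paragraph{Stage II: The barrier.} By Lemma~\ref{lem:PL}, the objective falls to $n^6\lambda$ while \eqref{eq:speed} still holds. Now suppose that $L\le2n^6\lambda$ and $|a|\le n^{-7}$. The two middle terms of \eqref{eq:ga} then have total size at most $qL|a|^{q-1}\le\lambda|a|/2$, and so
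\begin{equation}\label{eq:barrier}
\partial_aL\ge\lambda\big(a-|a|/2\big)+\alpha\textstyle\sum_ic_i.
\end{equation}
This is the key inequality. It keeps positive feature weights from growing, which traps Adam in the set
\[
\cT=\{\Wb:\ L(\Wb)\le2n^6\lambda,\text{ and }a\le n^{-7}\text{ for every neuron}\}.
\]

\begin{lemma}[Trapping]\label{lem:trap}
Adam satisfies $\Wb^{(t)}\in\cT$ whenever $2t_0\le t\le T$ or $\Wb^{(t)}$ is nearly stationary.
\end{lemma}

At a nearly stationary point, the same inequality forces each active neuron to have a negative feature weight.

\begin{lemma}[Errors in $\cT$]\label{lem:errAdam}
Every nearly stationary $\Wb\in\cT$ has zero training error and test error $1-O(n^{-3})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Sum \eqref{eq:descAdam} over $2t_0\le t<T$. By Lemma~\ref{lem:trap},
\[
\frac{T\eta}{2K}\min_{t}\|\nabla L(\Wb^{(t)})\|_1\le2n^6\lambda+\lambda^2=o(1),
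\]
so the required iterate exists. Every such iterate is nearly stationary, and Lemmas~\ref{lem:trap} and \ref{lem:errAdam} give its errors.
\end{proof}

\subsection{Proof sketch for gradient descent}

Consider the region
\[
\cR=\{\Wb:\ A_1,A_{-1}\ge\sigma_0,\text{ and every neuron has }a\ge-2\sigma_0\log n\text{ and }\max\nolimits_ib_i\le2\sigma_0\}.
\]
In $\cR$, the potential $\Phi=A_1^{2-q}+A_{-1}^{2-q}$ drops by at least $\eta p$ per step, up to a weight decay term. Since $\Phi\le2\sigma_0^{2-q}$, this bounds the sum of $\eta p$ over any time interval. The bound is too small to let the noise grow.

\begin{lemma}[Invariance]\label{lem:inv}
All iterates of GD lie in $\cR$.
\end{lemma}

\begin{lemma}[Errors in $\cR$]\label{lem:errGD}
Every nearly stationary $\Wb\in\cR$ has zero training error and test error $O(n^{-3})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
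Summing \eqref{eq:descGD} and using $L(\Wb^{(0)})\le3/4$ gives $T\eta\min_t\|\nabla L(\Wb^{(t)})\|_F^2\le1$. Every iterate that meets this bound is nearly stationary, and Lemmas~\ref{lem:inv} and \ref{lem:errGD} give its errors.
\end{proof}

\section{Conclusion and Future Work}

We reproved the separation theorem of \citet{zou} by confining each algorithm to a simple set and examining the nearly stationary points of that set. The proof distinguishes two causes of Adam's failure. Fast fitting and weight decay prevent it from learning the feature, and this part uses only an upper bound on $\alpha$. The term $-\alpha y\vb$ then makes its predictions systematically wrong. It would be interesting to know whether a similar barrier shortens the analysis of AdamW, where weight decay is not part of the objective.

\appendix
\section{Proof of Theorem~\ref{thm:main}: The Lemmas}\label{app}

\subsection{Preliminaries}

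\begin{proof}[Proof of Lemma~\ref{lem:init}]
(a) Two supports meet with probability at most $s^2/(d-1)=O(n^{-4})$, and there are fewer than $n^2$ pairs. By Hoeffding's inequality, the label counts fail with probability $e^{-\Omega(n)}$.

(b) The variables $\|\bz_i\|_1/\sigma_p$ and $\|\bz_i\|_2^2/\sigma_p^2$ have means $s\sqrt{2/\pi}$ and $s$, and variances $O(s)$. By Chebyshev's inequality, (b) fails for a given $i$ with probability $O(1/s)=O(n^{-3})$.

Now condition on data satisfying (b). Part (c) concerns $2m(d+n)$ centered Gaussian variables, each with a threshold of at least $\log n$ standard deviations. It fails with probability at most $4m(d+n)e^{-(\log n)^2/2}$. Each of the $n+2$ events in (d) asks that one of $m$ independent centered Gaussian variables exceed its standard deviation, so it fails with probability at most $0.85^m$. The total failure probability is $O(n^{-2})$.
\end{proof}

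\begin{proof}[Proof of Lemma~\ref{lem:test}]
With probability $1-O(ns^2/d+1/s)=1-O(n^{-3})$, the fresh vector $\bz$ is supported on idle coordinates and has $\|\bz\|_2\le1$. Then \eqref{eq:gw} gives $\lambda|\la\wb,\bz\ra|=|\la\nabla_\wb L,\bz\ra|\le\lambda^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By Lemma~\ref{lem:init}(c), the initial margins are $o(1)$ and $\lambda\|\Wb^{(0)}\|_F^2\le2md\lambda\sigma_0^2\log^2n=\tilde O(1/n)$. Thus $L(\Wb^{(0)})=\log2+o(1)\le3/4$.

All training patches have norm at most $1$. On the ball $\|\Wb\|_F\le1/\lambda$, the gradient and Hessian of each $f_i$ therefore have norm $O(m\lambda^{1-q})$. Those of $L$ have norm $O(m^2\lambda^{2-2q})\le H:=\lambda^{-2q}$. If $L(\Wb)\le1$, then $\|\Wb\|_F\le\sqrt{2/\lambda}$, so a step of length at most $\lambda^2$ from $\Wb$ stays in this ball. We argue by induction on $t<T$, assuming that $L\le1$ at all times up to $t$.

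A step of GD has length at most $\eta H\le\lambda^7$. By Taylor's theorem it lowers $L$ by at least $\eta(1-\eta H/2)\|\nabla L\|_F^2$. This gives \eqref{eq:descGD} and closes the induction.

For Adam, fix one weight, with partial derivatives $g_0,\dots,g_t$. Its moments are
\[
M=(1-\beta_1)\sum_{k=0}^t\beta_1^kg_{t-k},\qquad V=(1-\beta_2)\sum_{k=0}^t\beta_2^kg_{t-k}^2.
\]
Let $u=M/\sqrt V$ and $K=\max\{[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2},\,2/(1-\beta_1)\}$. The Cauchy--Schwarz inequality gives $|u|\le K$. Hence every step has length at most $K\eta\sqrt{2md}\le K\eta/\lambda\le\lambda^2$, and $|g_{t-k}-g_t|\le k\Delta$ with $\Delta=HK\eta/\lambda$. Since $\sum_kk\beta_1^k$ and $\sum_kk^2\beta_2^k$ converge,
\[
M\,\sgn(g_t)\ge(1-\beta_1)|g_t|-O(\Delta),\qquad\sqrt V\le|g_t|+O(\Delta).
\]
Put $\delta=\eta\lambda^{-2q-2}\le\lambda^3$, so that $\Delta=K\lambda\delta=o(\delta)$. If $|g_t|\ge\delta$, we obtain $u\,\sgn(g_t)\ge1/K$, as claimed. Together with $|u|\le K$, this shows that $g_tu\ge|g_t|/K-2K\delta$ in all cases. Summing over the $2md\le\lambda^{-2}$ weights and applying Taylor's theorem gives
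\[
L(\Wb^{(t+1)})-L(\Wb^{(t)})+\frac\eta K\|\nabla L(\Wb^{(t)})\|_1\le\frac{2K\eta\delta}{\lambda^2}+\frac{HK^2\eta^2}{2\lambda^2}\le\eta^2\lambda^{-2q-5}\le\frac{\lambda^2}T.
\]
This is \eqref{eq:descAdam}. Summing it gives $L(\Wb^{(t+1)})\le3/4+\lambda^2\le1$, which closes the induction.
\end{proof}

\subsection{Proof for Adam}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
Fix $i$. We show by induction on $t\le2t_0$ that
\begin{equation}\label{eq:growth}
Z_i^{(t)}\ge\min\Big\{\frac1m,\ \sigma_0\|\bxi_i\|_2+\frac{t\eta s\sigma_p}{4K}\Big\}.
\end{equation}
The case $t=0$ is Lemma~\ref{lem:init}(d). If $Z_i^{(t)}\ge2/m$, then $Z_i^{(t+1)}\ge2/m-\lambda^2\ge1/m$.

Suppose instead that $Z_i^{(t)}<2/m$. By \eqref{eq:speed}, $f_i\le m(n^{-7q}+(2/m)^q)=o(1)$, so $\ell_i\ge1/3$. The neuron attaining $Z_i$ thus has $c_i\ge Z_i^{q-1}/n$. Also, \eqref{eq:growth} implies $Z_i\ge\tilde\Omega(\sigma_0+t\eta)$. Call $k\in\cB_i$ \emph{large} if $|\bz_i[k]|\ge\sigma_p/\sqrt n$. For large $k$,
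\[
c_i|\bz_i[k]|\ge\tilde\Omega\Big(\frac{\sigma_0^{q-1}}{\sqrt n}\Big)(\sigma_0+t\eta),
\qquad\text{whereas}\qquad
\lambda|\wb[k]|+\lambda^3\le\tilde O\Big(\frac{\sigma_0^{q-1}}n\Big)(\sigma_0+t\eta)
\]
by \eqref{eq:speed}. So by \eqref{eq:gw}, $\partial_{\wb[k]}L$ has sign $-\sgn(\bz_i[k])$ and size at least $\lambda^3$. The other coordinates of $\bxi_i$ have total absolute value at most $s\sigma_p/\sqrt n+\alpha=o(s\sigma_p)$. Lemmas~\ref{lem:init}(b) and \ref{lem:step} now give
\[
Z_i^{(t+1)}-Z_i^{(t)}\ge\frac\eta K\Big(\frac12-o(1)\Big)s\sigma_p-K\eta\cdot o(s\sigma_p)\ge\frac{\eta s\sigma_p}{4K}.
\]
This proves \eqref{eq:growth}. Since $t_0\eta s\sigma_p=\tilde\Omega(n^2)$, we get $Z_i^{(t)}\ge1/m$ for $t\ge t_0$. We also saw that $Z_i^{(t)}<2/m$ forces a partial derivative of size at least $\lambda^3$, so this case cannot occur at a nearly stationary iterate.

By \eqref{eq:gw} and Lemma~\ref{lem:step}, an idle weight of size at least $\lambda^2$ moves toward zero by at least $\eta/K$, and no weight moves by more than $\lambda^2$. Its size at time $t$ is therefore at most $\max\{\sigma_0\log n-t\eta/K,\,2\lambda^2\}$, which equals $2\lambda^2$ for $t\ge t_0$. At a nearly stationary iterate, its size is at most $\lambda^2$ by \eqref{eq:gw}. In both cases, \eqref{eq:speed} yields
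\[
\|\Wb^{(t)}\|_F^2\le2m(ns+1)\cdot O(n^6\sigma_0^2)+2md\cdot4\lambda^4=\tilde O(n^5).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:PL}]
The regularizer is $\tilde O(n^5\lambda)\le L/2$. Since $L_i\le nL\le n$, we have $\ell_i=1-e^{-L_i}\ge L_i/(1+L_i)\ge L_i/(2n)$. Hence $p\ge L/(4n)$. For each $i$, sum the absolute value of \eqref{eq:gw} over $k\in\cB_i$ in the neuron attaining $Z_i\ge1/m$. These sets of weights are disjoint, so by Lemma~\ref{lem:init}(b) and \eqref{eq:speed},
\[
\|\nabla L\|_1\ge\frac{p\,s\sigma_p}{2m^{q-1}}-\lambda ns\|\Wb\|_\infty
\ge s\sigma_0\big[\tilde\Omega(L)-O(n^4\lambda)\big]=\tilde\Omega\Big(\frac L{n^2\sigma_0}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Suppose that $L>n^6\lambda$ throughout $[t_0,2t_0]$. Then $\lambda^2/T\le\eta L$ there, and by \eqref{eq:descAdam} and Lemma~\ref{lem:PL}, each step multiplies $L$ by at most $1-\tilde\Omega(\eta/(n^2\sigma_0))$. This gives $L(\Wb^{(2t_0)})\le e^{-\tilde\Omega(n)}<\lambda$, a contradiction. So $L(\Wb^{(t_1)})\le n^6\lambda$ for some $t_1\le2t_0$. By \eqref{eq:descAdam}, $L\le n^6\lambda+\lambda^2\le2n^6\lambda$ on $[t_1,T]$.

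At time $t_1$, every neuron has $a\le n^{-7}$ by \eqref{eq:speed}. Each later step preserves this bound. Indeed, if $2\lambda^2\le a\le n^{-7}$, then $\partial_aL\ge\lambda^3$ by \eqref{eq:barrier}, so $a$ decreases. If $a<2\lambda^2$, its next value is below $3\lambda^2$. Thus $\Wb^{(t)}\in\cT$ for $t_1\le t\le T$.

Finally, a nearly stationary iterate with $t\le2t_0$ has $\|\nabla L\|_1\le\sqrt{2md}\,\lambda^3\le\lambda^2$. Lemma~\ref{lem:PL} forces $L\le n^6\lambda$, and with \eqref{eq:speed} this places the iterate in $\cT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:errAdam}]
We have $L_i\le nL=o(1)$, so $f_i\ge1$ for all $i$. In particular, the training error is zero.

By \eqref{eq:gw}, $\la\nabla_\wb L,\bz_i\ra=\lambda b_i-jy_ic_i\|\bz_i\|_2^2$. Hence every neuron satisfies
\begin{equation}\label{eq:stat}
\big|\,c_i\|\bz_i\|_2^2-\lambda|b_i|\,\big|\le\lambda^3.
\end{equation}
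Since $|b_i|\le\|\Wb\|_F\le\sqrt{2L/\lambda}\le2n^3$, we get $c_i=\tilde O(n^3\lambda)$. By \eqref{eq:ga}, $-\lambda^3\le\lambda a+\alpha\sum_ic_i$, so $a\ge-\tilde O(n^5\sigma_0)\ge-n^{-7}$. Thus \eqref{eq:barrier} applies to every neuron and gives
\begin{equation}\label{eq:neg}
a-|a|/2\le\lambda^2-(\alpha/\lambda)\textstyle\sum_ic_i.
\end{equation}
In particular, all feature weights lie in $[-n^{-7},2\lambda^2]$.

Fix a class $j$ and an example $i$ with $y_i=j$. Some neuron of class $j$ has $z_i\ge1/m$, since otherwise $f_i\le m(n^{-7q}+m^{-q})<1$. This neuron has $b_i=z_i+\alpha a\ge1/(2m)$, so $c_i\ge\lambda/(3m)$ by \eqref{eq:stat}. Then \eqref{eq:neg} gives $a\le-\alpha/(5m)$. So each class contains a neuron with $a\le-\alpha/(5m)$.

Now take a test example as in Lemma~\ref{lem:test}. Whatever its label, \eqref{eq:out} and $\lambda^2\le\alpha n^{-7}$ give
\[
F_y\le2m(2\alpha n^{-7})^q<\big(\alpha/(5m)\big)^q\le F_{-y}.\qedhere
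\]
\end{proof}

\subsection{Proof for Gradient Descent}

We first record three facts about an arbitrary $\Wb\in\cR$. For a neuron of class $j$, the identity $z_i=b_i-\alpha jy_ia$ gives
\begin{equation}\label{eq:z}
z_i\le3\sigma_0\qquad\text{if }y_i=j\text{ or }a\le0.
\end{equation}
The neuron attaining $A_j$ has $z_i\le2\sigma_0+\alpha A_j\le3A_j$ for all $i$. With $C=q3^{q-1}$, formula \eqref{eq:ga} for this neuron gives
\begin{equation}\label{eq:top}
-\partial_aL\ge(qp_j-C\alpha p)A_j^{q-1}-\lambda A_j.
\end{equation}
If $A_j\le1/m$, then \eqref{eq:z} shows that $f_i\le m(m^{-q}+(3\sigma_0)^q)=o(1)$ whenever $y_i=j$. These examples have $\ell_i\ge1/3$, so $p_j\ge1/9$. As $\lambda\le\sigma_0^{q-1}/n$, we conclude from \eqref{eq:top} that, for the same neuron,
\begin{equation}\label{eq:push}
A_j\le1/m\quad\Longrightarrow\quad-\partial_aL\ge\sigma_0^{q-1}/4>\lambda.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
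By Lemma~\ref{lem:init}, $\Wb^{(0)}\in\cR$. Suppose that $\Wb^{(0)},\dots,\Wb^{(t)}\in\cR$. If $A_j^{(t)}\le1/m$, then $A_j$ increases by \eqref{eq:push}. Otherwise $A_j^{(t+1)}\ge1/m-\lambda^2$. In both cases $A_j^{(t+1)}\ge\sigma_0$.

\emph{The potential.} Consider the step taken at any time $\tau\le t$, and mark the new values by a plus sign. By \eqref{eq:top},
\[
A_j^+\ge A_j(1+h),\qquad\text{where }h=\eta\big[(qp_j-C\alpha p)A_j^{q-2}-\lambda\big].
\]
Here $h=o(1)$, because $A_j\le\|\Wb\|_F\le1/\lambda$. By the mean value theorem, $(1+h)^{2-q}=1-\theta h$ with $\theta=q-2+o(1)\in[2/3,q]$. Therefore
\[
(A_j^+)^{2-q}-A_j^{2-q}\le-\theta hA_j^{2-q}\le\eta\big[-2p_j+qC\alpha p+q\lambda\sigma_0^{2-q}\big].
\]
Adding the two classes gives $\Phi^+\le\Phi-\eta p+2q\eta\lambda\sigma_0^{2-q}$. Since $0<\Phi\le2\sigma_0^{2-q}$, it follows that for any $t'\le t$ and $N=t-t'+1$,
\begin{equation}\label{eq:budget}
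\sum_{\tau=t'}^t\eta p^{(\tau)}\le2q\sigma_0^{2-q}(1+N\eta\lambda).
\end{equation}

\emph{The remaining constraints.} Fix a neuron of class $j$, and let $x$ be one of the quantities $b_i$ or $-a/\log n$. We know that $x^{(0)}\le\sigma_0$, and must show that $x^{(t+1)}\le2\sigma_0$. At any time $\tau\le t$ at which $x\ge\sigma_0/2$,
\begin{equation}\label{eq:drift}
x^+\le x-\frac{\eta\lambda\sigma_0}2+\frac{C\sigma_0^{q-1}}{\log^2n}\,\eta p.
\end{equation}
For $x=b_i$, this holds because $b_i^+=(1-\eta\lambda)b_i+\eta jy_ic_i\|\bz_i\|_2^2$. The last term is nonpositive unless $y_i=j$, and in that case $c_i\le C\sigma_0^{q-1}p$ by \eqref{eq:z}. For $x=-a/\log n$, we have $a<0$, so \eqref{eq:z} gives $\sum_ic_i\le C\sigma_0^{q-1}p$. Then \eqref{eq:drift} follows from \eqref{eq:ga} and $\alpha\le1/\log n$.

Suppose that $x^{(t+1)}>2\sigma_0$, and let $t'\le t$ be the last time with $x\le\sigma_0$. A step changes $x$ by at most $\lambda^2$, so $x\ge\sigma_0/2$ throughout $[t',t]$. Summing \eqref{eq:drift} and using \eqref{eq:budget}, we obtain
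\[
\sigma_0<x^{(t+1)}-x^{(t')}\le-\frac{N\eta\lambda\sigma_0}2+\frac{2qC\sigma_0}{\log^2n}(1+N\eta\lambda)\le\frac{\sigma_0}2.
\]
This contradiction shows that $\Wb^{(t+1)}\in\cR$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:errGD}]
By \eqref{eq:push}, both $A_1$ and $A_{-1}$ exceed $1/m$. Let $A=A_j$ be the larger of the two. Consider any example with $\la\wb,\bz\ra\le2\sigma_0$ for all neurons. This includes every training example and, by Lemma~\ref{lem:test}, a fresh example with probability $1-O(n^{-3})$. By \eqref{eq:out},
\begin{equation}\label{eq:GDout}
F_y\ge A_y^q,\qquad F_{-y}\le2m(2\sigma_0\log n+\alpha A)^q\le2m(A/n^2)^q.
\end{equation}
In particular, the training examples with label $j$ have $f_i\ge A^q/2$, so $p_j\le e^{-A^q/2}$. If $A\ge n$, then \eqref{eq:ga} for the neuron attaining $A$ gives
\[
\partial_aL\ge\lambda A-qA^{q-1}e^{-A^q/2}\ge\lambda n-e^{-n}>\lambda,
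\]
which contradicts near stationarity. Hence $A<n$, and \eqref{eq:GDout} gives $F_{-y}\le2mn^{-q}<m^{-q}<F_y$. Every example under consideration is thus classified correctly.
\end{proof}

\end{document}
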